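# A faster approximation scheme for least median of squares regression on data of bounded precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give Monte Carlo algorithms for least median of squares (LMS) regression on $n$ points in a fixed dimension $d$. The coordinates are assumed to be rational numbers of $O(\log n)$ bits, and the model is the word RAM. A fit whose median residual is within a factor $1+\varepsilon$ of optimal is found in $O(n/\varepsilon)$ time for $d=2$, and in

$$O\!\left(\frac{n^{d-1}(\log\log n)^{6(d-1)}}{\varepsilon\,\log^{d-2} n}\right)$$

time for $d\ge 3$. For fixed $\varepsilon$, the latter bound is $o(n^{d-1})$, and the number of logarithmic factors saved grows with the dimension. An optimal fit is found in $O(n^d(\log\log n)^{6d}/\log^{d-1}n)$ time, which is subquadratic in the plane. The main tool is a procedure that, after preprocessing, finds the order type of almost $\log n$ hyperplanes in $O(\log n)$ time in any fixed dimension.

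*Keywords:* Least median of squares regression; Approximation algorithms; Computational geometry; Word RAM; Order types

## 1. Introduction

Suppose that a linear model is to be fitted to points $p_i=(x_i,y_i)$, $1\le i\le n$, with $x_i\in\mathbb R^{d-1}$ and $y_i\in\mathbb R$. The residuals of the hyperplane $y=\alpha\cdot x+\beta$ are

$$r_i=y_i-\alpha\cdot x_i-\beta .$$

Its *median residual* is the $m$th smallest of the numbers $|r_i|$, where $m=\lfloor n/2\rfloor+1$. Rousseeuw's least median of squares (LMS) estimator [23] minimizes this quantity, and it tolerates almost half of the data being outliers. We write $\rho_{opt}$ for the minimum.

The estimator can be computed in $O(n^2)$ time in the plane, as shown by Edelsbrunner and Souvaine [16], and in $O(n^d)$ expected time in general, as shown by Bernholt [4]. Olson [22] obtained a median residual of at most $2\rho_{opt}$ in $O(n\log^2 n)$ time for $d=2$ and $O(n^{d-1}\log n)$ time for $d>2$. Erickson, Har-Peled and Mount [17] reduced the factor to $1+\varepsilon$, in $O(\varepsilon^{-1}n^{d-1}\,\mathrm{polylog}\,n)$ time. They also gave nearly matching lower bounds, assuming that affine degeneracy testing in $\mathbb R^d$ takes $\Omega(n^d)$ time. Faster methods are available if the rank $m$ may also be relaxed [20], which we do not allow. The recent truly subquadratic algorithm for 3SUM [1] is not known to extend even to finding four collinear points [13].

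We show that the bounds $n^{d-1}$ and $n^d$ can both be beaten when the data have bounded precision. Our model is a word RAM with $\Theta(B)$-bit words. Arithmetic, bitwise operations and drawing a uniform random integer take unit time. We assume $\log n\le B\le(\log n)^{O(1)}$ and put

$$\lambda=\log\log n,\qquad T_1(n)=\frac{nB}{\log n},\qquad T_D(n)=B\left(\frac{n\lambda^6}{\log n}\right)^{D}\quad(D\ge2).$$

**Theorem 1.** *Fix $d\ge2$. Let $n$ points in $\mathbb R^d$ have rational coordinates with $O(B)$-bit numerators and denominators, and let $0<\delta\le1/2$. In the model above, each of the following can be found with probability at least $1-\delta$:*

*(a) for $1/n\le\varepsilon\le1$, a hyperplane with median residual at most $(1+\varepsilon)\rho_{opt}$, in time $O(\varepsilon^{-1}T_{d-1}(n)\log(1/\delta))$;*

*(b) a hyperplane with median residual $\rho_{opt}$, in time $O(T_d(n)\log(1/\delta))$.*

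No general position is assumed. For $B=O(\log n)$ and constant $\delta$, the bounds compare as follows.

| Problem | Factor 2 [22] | Best earlier bound | Theorem 1 |
|---|---|---|---|
| Approximate, $d=2$ | $n\log^2n$ | $\varepsilon^{-1}n\,\mathrm{polylog}\,n$ [17] | $\varepsilon^{-1}n$ |
| Approximate, $d\ge3$ | $n^{d-1}\log n$ | $\varepsilon^{-1}n^{d-1}\mathrm{polylog}\,n$ [17] | $\varepsilon^{-1}n^{d-1}\lambda^{6(d-1)}/\log^{d-2}n$ |
| Exact | | $n^d$ [4,16] | $n^d\lambda^{6d}/\log^{d-1}n$ |

The earlier bounds hold for arbitrary real inputs, whereas ours use the bound on precision. We know of no published improvement of the earlier bounds under this restriction.

The outer layers of the algorithm are familiar. The random distinguished point is Olson's, and trying $O(1/\varepsilon)$ offsets from it follows [17]. Optimization is reduced to decision by Chan's technique [7], which Bernholt also used. Cuttings then produce small subproblems that can be solved from a table of order types, as in work of Chan [8] and Cardinal et al. [6].

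The obstacle is that computing the order type of $g$ hyperplanes in $\mathbb R^D$ by the usual method takes $\Theta(g^D)$ time, which is all that the table would save. Hashing modulo a prime, as in [2], can tell whether a determinant vanishes, but it does not give the sign. Our main contribution, Lemma 6, removes this obstacle. For $g$ close to $\log n$, it finds all the signs in $O(B)$ time, whatever the value of $D$.

## 2. A constrained LMS problem

An *upper halfspace* is a set $\{(z,\rho)\in\mathbb R^D\times\mathbb R: a\cdot z+b\le c\rho\}$ with $c\ge0$. We call $\rho$ the *height*. The *depth* of a point in a multiset of closed halfspaces is the number of them that contain it.

A *level problem of dimension $D$* consists of a multiset $H$ of upper halfspaces, an integer $k\ge0$ and a box $Q=Q_0\times[0,U]$, all described by $O(B)$-bit integers. It asks for a lowest point of $Q$ with depth at least $k$, if there is one.

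Exact LMS regression is a level problem of dimension $d$. Take $z=(\alpha,\beta)$, and let each point contribute the two inequalities $r_i\le\rho$ and $-r_i\le\rho$. When $\rho\ge0$, at least one of them holds, and both hold exactly when $|r_i|\le\rho$. So the depth is at least $n+m$ if and only if the median residual is at most $\rho$.

To remove one dimension, choose a *distinguished point* $p_j$ and an *offset* $\kappa\in(-1,1)$, and require that $r_j=\kappa\rho$. This determines $\beta$ from $\alpha$ and $\rho$, and the inequalities for $p_i$ become

$$(y_i-y_j)-\alpha\cdot(x_i-x_j)\le(1-\kappa)\rho,$$

$$-(y_i-y_j)+\alpha\cdot(x_i-x_j)\le(1+\kappa)\rho .$$

These are upper halfspaces in the variables $(\alpha,\rho)$. With $k=n+m$, they form a level problem of dimension $d-1$, which we call the *constrained problem* for $(p_j,\kappa)$. The offsets we use have $O(\log n)$ bits.

In both problems the least height is the optimum of a linear program formed by $n+m$ of the inequalities and $\rho\ge0$. By Cramer's rule, this program has an optimal solution with $O(B)$-bit coordinates. A box $Q$ of side $2^{O(B)}$ therefore does not change the answer.

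## 3. How much accuracy is lost?

Fix an optimal hyperplane, and call a point *good* if its absolute residual is at most $\rho_{opt}$. More than half of the points are good. Let $s=\lceil1/\varepsilon\rceil$, and use the $2s-1$ offsets $i/s$ with $|i|<s$.

**Proposition 2.** *If $p_j$ is good, then for one of these offsets the constrained problem has a solution of height at most $(1+\varepsilon)\rho_{opt}$.*

**Proof.** Put $\rho=(1+1/s)\rho_{opt}$. The numbers $\kappa\rho$ are equally spaced, with gaps $\rho/s\le2\rho_{opt}/s$. The extreme ones are $\pm(1-1/s^2)\rho_{opt}$. Hence one of them is within $\rho_{opt}/s$ of the residual of $p_j$.

Translate the optimal hyperplane vertically so that the residual of $p_j$ becomes this $\kappa\rho$. Every good point then has absolute residual at most $\rho_{opt}+\rho_{opt}/s=\rho$. □

## 4. Solving level problems

In Sections 4–6, $n$ is the number of halfspaces, and we may assume that it exceeds a suitable constant.

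**Proposition 3.** *For fixed $D\ge1$, a level problem of dimension $D$ can be solved in $O(T_D(n))$ time with probability at least $3/4$.*

**Proof.** Combine the next two lemmas. □

**Lemma 4.** *Given $n$ closed halfspaces in $\mathbb R^D$ with $O(B)$-bit integer coefficients, one can compute in $O(T_D(n))$ time a number that never exceeds the maximum depth and equals it with probability at least $1/2$.*

**Proof for $D=1$.** Inequalities that do not involve the variable are counted separately. The others define halflines, and distinct endpoints differ by at least $2^{-O(B)}$. Scaling and rounding down gives $O(B)$-bit integer keys with the same order and the same ties. Radix sort takes $O(nB/\log n)$ time, and one scan finds the maximum depth. The case $D\ge2$ is proved in Section 5. □

**Lemma 5.** *If Lemma 4 holds in dimension $D$, then so does Proposition 3.*

**Proof.** We use Chan's method [7], allowing for errors in the decision procedure.

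A *subproblem* $v$ consists of a multiset $H_v\subseteq H$, an integer $k_v\ge0$ and a list $C_v$ of upper halfspaces. Let $\Phi_v$ be the set of points that lie in all members of $C_v$ and in at least $k_v$ members of $H_v$. This set is closed under upward translation. Let $\mathrm{val}(v)$ be the least height in $\Phi_v\cap Q$, or $\infty$ if this set is empty. At the root, $H_v=H$, $k_v=k$, and $C_v$ describes $Q_0\times[0,\infty)$.

*Splitting a subproblem.* A halfspace *crosses* a simplex, of any dimension, if its boundary strictly separates two of the vertices. A halfspace that contains a relative interior point of a simplex either crosses the simplex or contains it.

Let $t$ be a large constant. Triangulate, inside $Q$, the arrangement of $O(t\log t)$ random members of $H_v$. With probability at least $1/2$, each of the $O((t\log t)^{D+1})$ simplices is crossed by at most $|H_v|/t$ members [11]. We repeat until this happens, which takes $O(1+|H_v|)$ expected time.

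Each face $\sigma$ of each simplex gives a child of $v$, as follows.

- It keeps the members of $H_v$ that cross $\sigma$.
- Its threshold is $k_v$ minus the number of members that contain $\sigma$, or zero if this is negative.
- Its list is $C_v$ together with $O(1)$ upper halfspaces whose intersection is the set of points on or vertically above $\sigma$.

The feasible set of a child is contained in $\Phi_v$. Conversely, a point of $\Phi_v\cap Q$ lies in the relative interior of some $\sigma$ and is feasible for that child. So $\mathrm{val}(v)$ is the least value of a child.

There are at most $b=O((t\log t)^{D+1})$ children. Choose $t$ so that $1+\ln b\le t^{1/3}$. In generation $i$ we have $|H_v|\le n_i=n/t^i$ and $|C_v|=O(i+1)$. All simplex vertices come from $H$ and $Q$, so all coefficients have $O(B)$ bits, uniformly in $i$. The recursion stops as soon as $n_i\le n^{1/(3D+6)}$. A leaf is solved in $O(n^{1/3})$ time by trying every vertex of its arrangement.

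*Testing a subproblem.* Finite values are rationals of $O(B)$ bits, so distinct values differ by more than some $\eta=2^{-O(B)}$. For a value $\rho$, we therefore have $\mathrm{val}(v)<\rho$ exactly when $\Phi_v$ has a point at height $\rho-\eta$. If $\rho=\infty$, we use height $U$ instead.

To test this, slice the halfspaces at that height and repeat each member of $C_v$ exactly $\lfloor n_i\rfloor+1$ times. The answer is yes if and only if the maximum depth is at least $|C_v|(\lfloor n_i\rfloor+1)+k_v$. Since $\log n_i=\Theta(\log n)$, Lemma 4 applies and takes $O((i+1)^Dt^{-iD}T_D(n))$ time. With $O(i)$ repetitions, a test in generation $i\ge1$ errs with probability at most $t^{-i}/(16b)$.

*The search.* To solve $v$, examine its children in random order. Solve a child recursively only if the test says that it improves on the best child of $v$ so far.

First suppose that every test is answered correctly. Then the expected number of children solved is at most $1+\ln b$, so the expected number of subproblems solved in generation $i$ is at most $t^{i/3}$. The leaves cost $O(n^{2/3})$ in expectation, the splitting costs $O(n)$, and the tests cost

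$$O\Big(\sum_{i\ge1}(i+1)^{D+1}\,t^{i/3-iD}\,T_D(n)\Big)=O(T_D(n)).$$

The actual search agrees with this ideal one until the first error. The probability of any error is at most $\frac1{16}\sum_{i\ge1}t^{-2i/3}\le1/8$. Aborting after eight times the expected time bound adds at most $1/8$ to the failure probability. □

**Proof of Theorem 1.** For (a), a trial chooses $p_j$ at random and solves its $2s-1$ constrained problems. By Propositions 2 and 3, it produces a hyperplane of the required quality with probability at least $3/8$. We run $O(\log(1/\delta))$ trials, compute the median residual of each candidate in $O(n)$ time, and keep the best. For (b), repeat Proposition 3 on the exact level problem in the same way. □

## 5. Higher dimensions

We now prove Lemma 4 for $D\ge2$. The proof relies on the following lemma, which is established in Section 6. The *residue string* of an integer is the packed list of its residues modulo a fixed set of $O(B/\lambda)$ primes, each of size $O(B)$. For an $O(B)$-bit integer, it fills $O(1)$ words and can be computed in $O(B)$ time.

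**Lemma 6.** *Let $F$ be a family of $M=(\log n)^{O(1)}$ integer polynomials in $N=O(\log n/\lambda^6)$ variables, each of bounded degree, with a bounded number of terms and bounded coefficients. A randomized preprocessing of $n^{o(1)}$ time produces a list $\mathcal U\subset\mathbb Z^F$ and a query procedure with these properties.*

*(i) Given $\xi\in\mathbb Z^N$ with $O(B)$-bit entries, and the residue strings of these entries, a query takes $O(B)$ time. It reports failure or returns the index of some $u\in\mathcal U$.*

*(ii) For each fixed $\xi$, with probability at least $9/10$ over the preprocessing, the query returns a vector $u$ with $\operatorname{sign}u_f=\operatorname{sign}f(\xi)$ for all $f\in F$.*

**Proof of Lemma 4 for $D\ge2$.** Write the halfspaces as $a_i\cdot z\le b_i$.

*General position.* By Cramer's rule, there is a simplex $\Delta_0$ with $O(B)$-bit vertices whose interior contains a solution of every feasible subfamily. By Farkas' lemma, an infeasible subfamily has a nonnegative combination of at most $D+1$ inequalities that reads $0\le e$ with $e\le-1$. The multipliers can be taken to be $O(B)$-bit integers. So for some $\mu=2^{-O(B)}$, infeasible subfamilies stay infeasible when every $b_i$ is increased by $\mu$.

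Increase every $b_i$ by $\mu/2$. Then add to each coefficient an independent random element of a set of $n^{O(1)}$ dyadic numbers of $O(B)$ bits. Take these numbers so small that $a_i\cdot z-b_i$ changes by less than $\mu/4$ on $\Delta_0$. The new maximum depth within $\Delta_0$ equals the original maximum depth, and it is attained on an open set.

Apply the Schwartz–Zippel lemma to the $O(n^{D+1})$ relevant determinants. It shows that, with probability at least $0.99$, the boundary hyperplanes and the facet hyperplanes of $\Delta_0$ form a simple arrangement. Assume that they do, and scale the coefficients to integers.

*Subdivision.* Put $g=\lfloor\log n/\lambda^6\rfloor$. Draw a random subset $R$ of $r=\lceil20D(D+1)n/g\rceil$ hyperplanes. Build its arrangement inside $\Delta_0$ in $O(r^D)$ time [14], and form the bottom-vertex triangulation [10]. This triangulation cones each face from its lexicographically least vertex. Its $O(r^D)$ full-dimensional simplices correspond to the flags of faces whose least vertices are distinct.

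For each such simplex $\Delta$, we need the list $H_\Delta$ of halfspaces that cross it and the number $k_\Delta$ that contain it. The zone theorem [15] says that the cells met by a hyperplane have total complexity $O(r^{D-1})$. These cells are simple polytopes, so the hyperplane crosses $O(r^{D-1})$ simplices. The crossed simplices are connected through shared facets, and one of them is found in $O(r)$ time by scanning the edges of $\Delta_0$. Graph searches thus give all the lists in $O(nr^{D-1})$ time.

A halfspace that contains exactly one of two adjacent simplices either crosses the other or is the sample halfspace supporting their common facet. One more graph search therefore gives all the numbers $k_\Delta$ within the same time.

*The simplex that matters.* Fix a deepest point $z^*\in\Delta_0$ that lies on no hyperplane spanned by vertices of the full arrangement. For every $R$, it is interior to a unique simplex $\Delta^*(R)$.

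At most $D(D+1)$ members of $R$ pass through vertices of $\Delta^*(R)$. Deleting any other member leaves this simplex in the triangulation. Indeed, the faces of its flag can only grow, and their least vertices remain locally least, hence least by convexity. On the other hand, inserting a hyperplane that crosses $\Delta^*(R)$ destroys it.

Regard $R$, together with one further random hyperplane, as a random set of size $r+1$. The two observations give

$$\mathbf E\,|H_{\Delta^*(R)}|\le\frac{D(D+1)(n-r)}{r+1}\le\frac g{20}.$$

So $|H_{\Delta^*(R)}|\le g/2$ with probability at least $9/10$. We discard all simplices with longer lists.

*The small problems.* For each remaining $\Delta$, form a $g\times(D+1)$ matrix with rows $(a,b)$. It holds the $D+1$ facet inequalities of $\Delta$, then the members of $H_\Delta$, and then zero rows as padding. Let $F$ consist of the $D\times D$ minors of the first $D$ columns and all $(D+1)\times(D+1)$ minors, regarded as polynomials in the entries.

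By Cramer's rule, the signs of these minors determine which $D$ rows define a vertex and which inequalities that vertex satisfies. They therefore determine $D$ rows that define a point of $\Delta$ lying in as many members of $H_\Delta$ as possible. We apply Lemma 6 once to $F$, and tabulate such a choice of rows for the signs of each $u\in\mathcal U$.

The residue strings of the input coefficients are computed once, in $O(nB)$ time. For each $\Delta$, we compute the residue strings of its facets, make one query, and look up $D$ rows. If these rows define a point $q\in\Delta$, we record $k_\Delta$ plus the number of members of $H_\Delta$ that contain $q$. All this takes $O(B)$ time per simplex.

The recorded number never exceeds the depth of $q$, even when the query errs. If the query for $\Delta^*(R)$ succeeds, its recorded number is the maximum depth. Only this one query needs to succeed, and its input is independent of the preprocessing.

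We take the point with the largest recorded number, check that it lies in $\Delta_0$, and return its directly recomputed depth among the perturbed halfspaces. If there is no such point, or the time bound is exceeded, we return zero. The output is thus valid even if general position failed. It is optimal with probability at least $0.99\cdot0.9\cdot0.9>1/2$, and the time is

$$O(nr^{D-1}+Br^D+nB)+n^{o(1)}=O(B(n/g)^D)=O(T_D(n)).\qquad\square$$

## 6. Finding all the signs at once

It remains to prove Lemma 6. A query maintains a guess for the leading bits of all the values $f(\xi)$. It makes the guess accurate on larger and larger random subfamilies of $F$. At each stage only a few entries are inaccurate, and group testing locates them. The tests are themselves polynomials in $\xi$, and all the tests of one stage are evaluated together from tables.

Several ingredients have precedents. Searching among sign patterns goes back to Fredman [18] and was developed by Chan and Zheng [9]. Nested samples [21] and random pooling [12] are standard, and the random multipliers resemble the hashing in [2]. Evaluating a polynomial from tables modulo small primes is due to Kedlaya and Umans [19]. Recovering leading bits from residues was used by Brönnimann et al. [5].

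### 6.1. Guesses

Let $W=O(B)$ satisfy $|f(\xi)|\le2^W$ for all admissible $\xi$ and all $f\in F$. Set

$$J=\lceil\log_2(100M)\rceil,\qquad\Gamma=128M,\qquad\tau_j=(6\Gamma)^j\,2^{1-L},$$

where $L$ is the least integer for which $\tau_J\le1/2$. Then $J=O(\lambda)$ and $L=O(\lambda^2)$. Also, $\Gamma\tau_{j-1}\le1/12$ for $j\le J$.

Let $V$ be the set of integers of absolute value at most $2^W$ that have the form $a2^e$ with $|a|<2^L$ and $e\ge0$. Then $|V|=2^{O(\lambda^2)}$. For real $z$, let $\langle z\rangle$ be $z$ rounded toward zero to an element of $V$. Every integer $z$ with $|z|\le2^W$ satisfies

$$|z-\langle z\rangle|\le\tau_0|\langle z\rangle|.\tag{1}$$

The list of guesses is

$$\mathcal U=\{(\langle f(\zeta)\rangle)_{f\in F}:\zeta\in\mathbb R^N\}.$$

We use the following known result [3, Chapter 13]. For $\ell\ge2$ polynomials of bounded degree in $N$ variables with $O(B)$-bit integer coefficients, there are $\ell^{O(N)}$ realizable sign vectors, and they can be listed in $\ell^{O(N)}B^{O(1)}$ time. Applied to the polynomials $f-v$ with $f\in F$ and $v\in V$, it constructs $\mathcal U$ in $2^{O(N\lambda^2)}B^{O(1)}=n^{o(1)}$ time. It also gives

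$$K:=\lceil\log_2(100J|\mathcal U|)\rceil=O(\log n/\lambda^4).$$

From now on, fix the query $\xi$. Call $u$ *$\tau$-accurate at $f$* if

$$|f(\xi)-u_f|\le\tau|u_f| .$$

For $\tau<1$, this implies that $u_f$ and $f(\xi)$ have the same sign, including the case of zero.

The preprocessing chooses subfamilies $F=F_J\supseteq\dots\supseteq F_0$, where $F_{j-1}$ keeps each member of $F_j$ independently with probability $1/2$.

**Lemma 7.** *With probability at least $0.98$, the family $F_0$ is empty and the following holds for all $1\le j\le J$ and $u\in\mathcal U$. If $u$ is $\tau_{j-1}$-accurate on $F_{j-1}$, then it fails to be $\tau_{j-1}$-accurate at fewer than $K$ members of $F_j$.*

**Proof.** The family $F_0$ is nonempty with probability at most $M2^{-J}\le0.01$. Now condition on $F_j$. If $u$ fails at $K$ or more of its members, then $F_{j-1}$ misses all of them with probability at most $2^{-K}$. Summing over $j$ and $u$ gives at most $0.01$. □

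### 6.2. Tests

Let $P$ be the shortest product of consecutive primes $2,3,5,\dots$ with $P\ge2^{W+5}M$. By Chebyshev's estimates, it has $\pi=O(B/\lambda)$ factors, each of size $O(B)$. These are the primes used in the residue strings.

Fix a stage $j$ and a guess $u$, and write $\tau=\tau_{j-1}$. Let $Z$ be the set of $f\in F_j$ at which $u$ is not $\tau$-accurate. Let $Z'\subseteq Z$ be the set at which it is not even $\Gamma\tau$-accurate. Put

$$w_f=\tau\max(|u_f|,1),\qquad A_f=\left\lfloor\frac P{16Mw_f}\right\rfloor\ge\frac P{32Mw_f}.$$

A *test* for a set $S\subseteq F_j$ is a polynomial

$$G=\sum_{f\in S}a_f\,(f-u_f),$$

where the $a_f$ are independent and uniform in $\{1,\dots,A_f\}$. Write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 8.** *If $S$ misses $Z$, then $\|G(\xi)/P\|\le1/16$. If $S$ meets $Z'$, then $\|G(\xi)/P\|\ge1/8$ with probability at least $1/2$.*

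**Proof.** In the first case, each term of $G(\xi)$ has absolute value at most $A_fw_f\le P/(16M)$.

In the second case, take $f\in S\cap Z'$ and fix all the other multipliers. We have $|f(\xi)-u_f|\ge\Gamma w_f$. For $u_f\ne0$ this follows from the definition of $Z'$. For $u_f=0$ it holds because $f(\xi)$ is a nonzero integer and $\Gamma\tau<1$.

As $a_f$ varies, $G(\xi)/P$ runs through an arithmetic progression of $A_f$ terms with step $\theta=|f(\xi)-u_f|/P$. Here $\theta\le1/16$ and $A_f\theta\ge4$. The progression meets at most $A_f\theta+2$ of the intervals $(i-1/8,i+1/8)$ with $i\in\mathbb Z$. Each interval holds at most $1/(4\theta)+1$ terms. The fraction of terms in these intervals is therefore at most

$$\Big(1+\frac2{A_f\theta}\Big)\Big(\frac14+\theta\Big)\le\frac32\cdot\frac5{16}<\frac12.\qquad\square$$

For each prime $p$ dividing $P$, let $c_p$ be the inverse of $P/p$ modulo $p$. The Chinese remainder theorem gives

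$$\frac{G(\xi)}P\equiv\sum_{p\mid P}\frac{(c_pG(\xi))\bmod p}{p}\pmod 1.\tag{2}$$

The term for $p$ depends only on $\xi\bmod p$. We round each term to $O(\lambda)$ binary places, so that the total error is less than $1/32$. The test is *positive* if the rounded sum is farther than $3/32$ from every integer. By Lemma 8, a test is never positive when $S$ misses $Z$. It is positive with probability at least $1/2$ when $S$ meets $Z'$.

For each pair $(j,u)$ independently, the preprocessing draws $h=\lceil4K\ln(100MJ)\rceil$ *pools* $S\subseteq F_j$. Each pool contains each member of $F_j$ independently with probability $1/(2K)$. For each pool it draws $\lceil\log_2(100Jh)\rceil$ independent tests. A pool is *clean* if none of its tests is positive. Let $E$ be the set of members of $F_j$ that lie in no clean pool.

**Lemma 9.** *If $|Z|<K$, then $Z'\subseteq E\subseteq Z$ with probability at least $1-2/(100J)$.*

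**Proof.** The probability that some pool meeting $Z'$ is clean is at most $1/(100J)$. If there is no such pool, then $Z'\subseteq E$.

Now let $f\in F_j\setminus Z$. A pool contains $f$ and misses $Z$ with probability at least

$$\frac1{2K}\Big(1-\frac1{2K}\Big)^K\ge\frac1{4K},$$

and such a pool is clean. Hence $f\in E$ with probability at most $e^{-h/(4K)}\le1/(100MJ)$. Summing over $f$ completes the proof. □

### 6.3. The query

**Proof of Lemma 6.** Start with any $u\in\mathcal U$. For $j=1,\dots,J$, perform these steps, with $\tau=\tau_{j-1}$.

1. Evaluate the tests for $(j,u)$ and obtain $E$. Report failure if $|E|\ge K$.
2. Compute $\langle f(\xi)\rangle$ directly for each $f\in E$.
3. Replace $u$ by the first $u'\in\mathcal U$ such that $u'_f=\langle f(\xi)\rangle$ on $E$ and $|u'_f-u_f|\le2\Gamma\tau|u_f|$ on $F_j\setminus E$. Report failure if there is none.

*Correctness.* Condition on the event of Lemma 7. We show by induction that the guess after stage $j$ is $\tau_j$-accurate on $F_j$, provided that the conclusion of Lemma 9 has held at every stage so far. This is vacuous for $j=0$.

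At stage $j$, the induction hypothesis and Lemma 7 give $|Z|<K$. The pools and tests of this stage are independent of the choices that determined $u$, so Lemma 9 applies. Suppose that $Z'\subseteq E\subseteq Z$. Then Step 1 does not fail, and $u$ is $\Gamma\tau$-accurate on $F_j\setminus E$.

The vector $(\langle f(\xi)\rangle)_{f\in F}$ is eligible in Step 3. Indeed, for $f\in F_j\setminus E$, inequality (1) gives

$$|\langle f(\xi)\rangle-u_f|\le\tau_0|f(\xi)|+\Gamma\tau|u_f|\le2\Gamma\tau|u_f|.$$

So some $u'$ is chosen. On $E$ it is $\tau_0$-accurate, by (1). On $F_j\setminus E$ we have $|u_f|\le2|u'_f|$, and hence

$$|f(\xi)-u'_f|\le3\Gamma\tau|u_f|\le6\Gamma\tau|u'_f|=\tau_j|u'_f|.$$

This completes the induction. The final guess is $1/2$-accurate on $F$, so all its signs are correct. The total failure probability is at most $0.02+J\cdot2/(100J)=0.04$.

*Time.* We first convert the $N$ residue strings into $\pi$ words, where the word for $p$ holds the vector $\xi\bmod p$. This is a transposition of a matrix of $O(\lambda)$-bit fields. Cut the matrix into square blocks whose side $N'$ is the least power of two that is at least $N$. Each block is transposed in $\log_2N'$ passes, and each pass uses $O(1)$ masks and shifts per row [24]. The total is $O((\pi+N)\lambda)=O(B)$.

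A stage has $O(K\lambda^2)$ tests. Give each test a field of $O(\lambda)$ bits, wide enough for the sum of the $\pi$ rounded terms in (2). All the fields together occupy

$$O(K\lambda^3)=O(\log n/\lambda)$$

bits, so they fit in one word. The preprocessing builds three tables.

- The first is indexed by $(j,u,p,\xi\bmod p)$. It holds the packed terms for $p$ of all the tests of $(j,u)$. Thus $\pi$ lookups and additions evaluate every test of the stage.
- The second is indexed by $j$, $u$ and the resulting sum. It holds the list $E$.
- The third is indexed by $j$, $u$, $E$ and the positions in $V$ of the values from Step 2. It holds the index of $u'$.

A guess is always represented by its $O(K)$-bit index. The three kinds of key have $O(K+N\lambda)$, $O(K\lambda^3)$ and $O(K\lambda^2)$ bits, respectively, and all of these are $O(\log n/\lambda)$. Each entry can be computed in $n^{o(1)}$ time, so the whole preprocessing takes $n^{o(1)}$ time.

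Step 2 takes $O(K\lambda^2)$ time, using binary search in $V$. A stage therefore costs $O(\pi+K\lambda^2)=O(B/\lambda)$, and the $J=O(\lambda)$ stages cost $O(B)$. □

## 7. Summary

For data with $O(\log n)$-bit rational coordinates, a $(1+\varepsilon)$-approximate LMS line can be found on a word RAM in $O(n/\varepsilon)$ time with any fixed success probability below one. In dimension $d\ge3$, the running time for fixed $\varepsilon$ is smaller than $n^{d-1}$ by a factor of $\log^{d-2}n$, up to powers of $\log\log n$. The same method computes the exact estimator in $o(n^d)$ time for every fixed $d\ge2$.

The gains are polylogarithmic, and the tables make the higher-dimensional algorithm of theoretical rather than practical interest. The proof depends on bounded precision, both to limit the number of guesses and to evaluate the tests by residues. It does not give the same bounds for arbitrary real inputs, and it does not lower the exponent $d-1$.
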